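# Simultaneous Estimation of Nonlinear Functionals by Site-Local Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of samples of an $N$-qubit state $\rho$ needed to estimate all of $\operatorname{tr}(\mathcal O\rho),\dots,\operatorname{tr}(\mathcal O\rho^k)$ to error $\varepsilon$ when the qubit sites communicate only classically. Each site may process its share of all samples jointly. Chen, Wang, Yu and Zhang showed that unrestricted measurements need only $O(k\log k/\varepsilon^2)$ samples, independently of $N$.

We show that at high precision, site-local protocols cannot achieve this saving. For $\mathcal O=Z^{\otimes N}$ and $\varepsilon\le k^{-30k}$, the optimal $N$-independent sample complexity is $\Theta(k^2\log k/\varepsilon^2)$, the cost of estimating the values one at a time. For $\mathcal O=I$ and $\varepsilon\le e^{-Ck\log^2k}$, it is $\Theta(k^2/\varepsilon^2)$, and the prime orders are the bottleneck. In both cases we determine the complexity up to constants for every $k\ge2$ and every sufficiently small $\varepsilon$. The lower bounds cover all separable measurements. Ruling out $n$ samples requires $N=\Omega(n\log n)$.

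## 1 Introduction

The values

$$\operatorname{tr}(\mathcal O\rho),\ \operatorname{tr}(\mathcal O\rho^2),\ \dots,\ \operatorname{tr}(\mathcal O\rho^k)\tag{1}$$

are the input to entanglement spectroscopy [JST17] and virtual cooling [CCL+19]. The $j$-th value can be obtained from a cyclic shift of $j$ samples [EAO+02]. Doing this for each $j$ in turn costs $O(k^2\log k/\varepsilon^2)$ samples when $\|\mathcal O\|\le1$. Chen, Wang, Yu and Zhang [CWYZ25] symmetrized these weighted shifts into commuting observables, which lowers the cost to $O(k\log k/\varepsilon^2)$. They also proved that the last value alone costs $\Omega(k/\varepsilon^2)$.

Symmetrization gives up a useful property. For a Pauli string $\mathcal O$, a weighted shift is a tensor product over the sites of the system, so it can be measured without any gate between different sites. Many-body protocols and experiments rely on this factorization [DPSZ12, IMP+15, CCL+19, HMO+21]. The symmetrized observables do not factorize. We ask how much of the saving any site-local protocol can retain.

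### 1.1 Main results

In a *local protocol*, site $i$ holds the $i$-th qubit of each of $n$ samples. The sites may use arbitrary local operations and unlimited classical communication, but share no additional entanglement. The resulting measurement is *separable*: each effect is a sum of tensor products of positive operators, one per site.

The *local sample complexity* of a task is the least $n$ for which local protocols succeed with probability at least $2/3$ for every $N$ and every $N$-qubit state. Throughout, $k\ge2$, the error $\varepsilon$ is below a small absolute constant, and $\ell=\ln(1/\varepsilon)$. The letters $c,C$ denote positive absolute constants.

**Theorem 1.1** (Pauli observables). *For $\mathcal O=Z^{\otimes N}$, the local sample complexity of estimating all values in (1) to additive error $\varepsilon$ is*

$$\Theta\!\left(\frac{k+K^2\log K}{\varepsilon^2}\right),\qquad K=\min\Big\{k,\frac{\ell}{\ln\ell}\Big\}.$$

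*The upper bound holds for every Pauli string.*

At high precision, the one-at-a-time strategy is therefore optimal, including its logarithm. For plain moments, it can be improved by exactly that logarithm.

**Theorem 1.2** (Moments). *For $\mathcal O=I$, the local sample complexity of the same task is*

$$\Theta\!\left(\frac{k+\kappa^2}{\varepsilon^2}\right),\qquad \kappa=\min\Big\{k,\frac{\ell}{(\ln\ell)^2}\Big\}.$$

Both lower bounds hold for all separable measurements once $N\ge Cn\log n$, where $n$ is the displayed bound. Section 6 derives consequences for the two applications considered in [CWYZ25].

### 1.2 Related work

| Quantities | Unrestricted [CWYZ25] | Local, one at a time | Local, this work |
|---|---|---|---|
| $\operatorname{tr}(Z^{\otimes N}\rho^k)$ | $\Theta(k/\varepsilon^2)$ | $O(k/\varepsilon^2)$ | / |
| $\{\operatorname{tr}(Z^{\otimes N}\rho^j)\}_{j\le k}$ | $O(k\log k/\varepsilon^2)$ | $O(k^2\log k/\varepsilon^2)$ | $\Theta(k^2\log k/\varepsilon^2)$ |
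| $\{\operatorname{tr}(\rho^j)\}_{j\le k}$ | $O(k\log k/\varepsilon^2)$ | $O(k^2\log k/\varepsilon^2)$ | $\Theta(k^2/\varepsilon^2)$ |

*Table 1: $N$-independent sample complexity for $\varepsilon\le e^{-Ck\log^2k}$.*

**Simultaneous estimation.** Shi et al. [SJW+25] attain the bound of [CWYZ25] with explicit circuits. An ancilla in these circuits controls swaps on all sites, so they are not local. Shin et al. [SLLJ24] showed that higher powers can be extrapolated from logarithmically many lower ones. Lemma 4.3 uses their idea, with only a constant loss in accuracy. To our knowledge, the best previous lower bound for local protocols was the unrestricted $\Omega(k/\varepsilon^2)$.

**Restricted measurements.** Lower bounds are known when only a few samples can be measured jointly [CCHL22, Zen26, Liu26], and when two parties hold different states [ALL22]. Those bounds grow with the dimension. In our model every individual value in (1) can be estimated at its unrestricted cost, and the difficulty arises from asking for all of them.

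### 1.3 Organization of this paper

Section 2 outlines the proofs. Section 3 constructs the local estimators, and Section 4 analyzes their cost. Section 5 proves the lower bounds. Sections 6 and 7 contain applications and open questions.

## 2 Technical Overview

### 2.1 The local estimators

Write $p_j=\operatorname{tr}(\rho^j)$ and $o_j=\operatorname{tr}(\mathcal O\rho^j)$. Measuring a $j$-cycle also measures its powers. For $d\mid j$, this gives an estimator of $p_j-p_d^{j/d}$ with variance $O(1/\varphi(d))$, where $\varphi$ is Euler's function. Most composite orders are therefore cheap once the prime orders are known. There are only $O(k/\log k)$ primes up to $k$, which offsets the logarithm from the union bound. Large orders are handled by extrapolation.

### 2.2 Lower bounds

We rotate the state by a random unitary commuting with $\mathcal O$. The likelihood of an outcome becomes a sum over the weighted permutations of [CWYZ25]. With many sites, only a commuting family contributes, and the likelihood factors over disjoint blocks of samples.

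The main work is to construct states with many independent parameters such that a block is useful only if it has $\Omega(k)$ samples, and then only for $O(1)$ parameters. For $Z^{\otimes N}$, we hide one bit in each $o_j$ with $k/2<j\le k$. For $I$, we hide one bit for each prime $j$ in this range, by perturbing the moments of all orders divisible by $j$ together.

Each bit costs $\Omega(k/\varepsilon^2)$ samples. Recovering all of them costs a further logarithm, as in computation with noisy queries [FRPU94].

## 3 Local Estimators

### 3.1 Signed permutations

Since $\mathcal O^2=I$, we take the weights of [CWYZ25] modulo 2. A *signed permutation* is a pair $g=(\pi,w)$ with $\pi\in\mathfrak S_n$ and $w\in\{0,1\}^n$. It acts on the *signed points* $[n]\times\{0,1\}$ by $(i,s)\mapsto(\pi(i),s\oplus w_i)$. It acts on the samples by

$$\mu(g)=U_\pi(\mathcal O^{w_1}\otimes\cdots\otimes\mathcal O^{w_n}),$$

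where $U_\pi$ permutes them. The *weight* of $g$, or of one of its cycles, is the number of its indices with $w_i=1$.

For a Pauli string $\mathcal O$, the unitary $\mu(g)$ is a tensor product over sites. It is measured locally by measuring each factor and multiplying the eigenvalues. A $j$-cycle of weight one thus gives a variable of modulus one with mean $o_j$. By Hoeffding's inequality, $o_1,\dots,o_k$ can be estimated locally with $O(k^2\log k/\varepsilon^2)$ samples.

### 3.2 Bounding the variance

Let $\lambda=x_1\ge x_2\ge\cdots$ be the eigenvalues of $\rho$. The *$j$-test* measures an unweighted $j$-cycle and returns a $j$-th root of unity $\omega$. For $d\mid j$, let $X_d$ be the average of $\omega^a$ over the $\varphi(d)$ elements $a\in\mathbb Z_j$ of additive order $d$. Then $X_d\in[-1,1]$ and $\mathbf E X_d=p_d^{j/d}$.

**Lemma 3.1.** *In a $j$-test with $d\mid j$,*

$$\mathbf{Var}\,X_j\le\min\{2(1-p_j),\ p_j+4/\varphi(j)\},\qquad \mathbf E(X_j-X_d)^2\le8/\varphi(d).$$

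*Proof.* View $\rho^{\otimes j}$ as a random word in the eigenbasis of $\rho$. If the word has minimal cyclic period $a$, then $\omega$ is a uniform $a$-th root of unity. The period is $1$ with probability $p_j$.

Let $a\ge2$ and $s=j/a\ge2$. A word of minimal period $a$ contains a letter other than $1$, so this period has probability at most

$$a\,p_s^{a-1}\sum_{i\ge2}x_i^s\le a\lambda^{a-1}(1-\lambda)2^{1-s}\le2^{1-s}.$$

The final bound is trivial for $s=1$. Since $\sum_s s2^{1-s}=4$, we obtain

$$\Pr[\omega=\zeta]\le p_j\mathbf 1[\zeta=1]+4/j.$$

Under the uniform distribution on roots of unity, the $X_d$ are orthogonal with squared norms $1/\varphi(d)$. They all equal $1$ at $\omega=1$. Hence $\mathbf EX_j^2\le p_j+4/\varphi(j)$ and $\mathbf E(X_j-X_d)^2\le4/\varphi(j)+4/\varphi(d)\le 8/\varphi(d)$. Finally, $\mathbf{Var}\,X_j\le1-p_j^2$. ∎

We use Bernstein's inequality in the following form.

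**Fact 3.2.** *Let $|X|\le2$, $\mathbf{Var}\,X\le v$, $b,\eta>0$ and $R\ge2$. The mean of $\lceil Cb\ln R/\eta^2\rceil$ independent copies of $X$ has error at most $\eta\sqrt{v/b}+\eta^2/b$, except with probability $1/(100R)$.*

## 4 Sample Complexity Upper Bounds

It suffices to achieve error $O(\varepsilon)$. Estimates of moments are always clipped to $[0,1]$.

### 4.1 Moments

**Proposition 4.1.** *Let $s\le R\le s\ln^3s$ be large integers and let $\varepsilon\le R^{-2}$. Suppose that $R=s$ or $\lambda\le e^{-1/s}$. Then $O(s^2/\varepsilon^2)$ samples suffice to estimate $p_2,\dots,p_R$ locally to error $O(\varepsilon)$ with probability $0.99$.*

*Proof.* Put $y=\ln^7R$. Call $j$ *direct* if it is prime or has no prime factor above $y$. For each $j\le R$, run $\lceil Cb_j\ln R/\varepsilon^2\rceil$ $j$-tests, where

$$b_j=\begin{cases}s/j&j\text{ direct},\ j\le s,\\ e^{-(j-1)/s}+4/\varphi(j)&j\text{ direct},\ j>s,\\ 16/y&\text{otherwise.}\end{cases}$$

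*Cost.* We need $\sum_j jb_j=O(s^2/\ln R)$.

- There are $O((a+1)s/\ln s)$ primes in $(as,(a+1)s]$ by Chebyshev's bound. Each has $jb_j=O((a+1)se^{-a}+1)$. The primes therefore contribute $O(s^2/\ln s+R)$.
- By Rankin's bound, the other direct orders number at most $R^{0.9}\prod_{q\le y}(1-q^{-0.9})^{-1}=R^{0.9+o(1)}$, where $q$ runs over primes. Each has $jb_j=O(s)$, since $j/\varphi(j)=O(\log j)$.
- The remaining orders contribute at most $16R^2/y=O(s^2/\ln R)$.

*Accuracy.* Apply Lemma 3.1, Fact 3.2 and $p_j\le\lambda^{j-1}$. With probability $0.99$, every direct $p_j$ is estimated with error $\eta_j=O(\varepsilon)$, and

$$\eta_j\le\varepsilon\sqrt{2(1-p_j)j/s}+\varepsilon^2\qquad(j\le s).\tag{2}$$

Write any other order as $j=tq$, with $q>y$ its largest prime factor. On the same event, the mean of $X_j-X_q$ estimates $p_j-p_q^t$ to error $O(\varepsilon)$. It remains to estimate $p_q^t$. Taylor's theorem gives

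$$|\hat p_q^{\,t}-p_q^t|\le tp_q^{t-1}\eta_q+O(R^2\varepsilon^2),$$

and $tp_q^{t-1}\le\min\{t,(1-p_q)^{-1}\}$. If $q>s$, then $p_q\le1/e$ and the error is $O(\varepsilon)$. If $q\le s$, then

$$(tp_q^{t-1})^2(1-p_q)\le\min\{t,(1-p_q)^{-1}\}\le4s/q.$$

The last step uses $t\le s/q$ when $R=s$, and $p_q\le e^{-(q-1)/s}$ otherwise. Now (2) gives error $O(\varepsilon)$. ∎

**Lemma 4.2.** *Let $s=\lceil200\ell/\ln^2\ell\rceil$. If $\lambda\ge e^{-3/s}$, then $O((k+\ell^{3/2})/\varepsilon^2)$ samples suffice to estimate $p_2,\dots,p_k$ locally to error $O(\varepsilon)$ with probability $0.98$.*

*Proof.* Put $d=\lceil3\ell/\ln\ell\rceil$. Then $\lambda^{2d}\ge\ell^{-1/10}$, and

$$0\le p_j-\lambda^j\le(1-\lambda)^j\le(1-\lambda)\varepsilon^2\qquad(j\ge d).\tag{3}$$

Write $\lambda^d=e^{-\alpha}$. Run $T=\lceil(k/d+\sqrt\ell)/\varepsilon^2\rceil$ $d$-tests and set $\hat\alpha=-\ln\hat p_d$. Since $\mathbf{Var}\,X_d\le2\alpha$, Chebyshev's inequality and (3) give, with probability $0.99$,

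$$|\hat\alpha-\alpha|=O\big(e^\alpha(\sqrt{\alpha/T}+\alpha\varepsilon^2)\big).$$

For all $\tau\ge0$, we have $|e^{-\tau\hat\alpha}-e^{-\tau\alpha}|\le|\hat\alpha-\alpha|\min\{\tau,1/\alpha\}$. This is $O(\sqrt{\tau/T}+\varepsilon^2)$ if $\alpha\le1$, and $O(\ell^{1/20}(T^{-1/2}+\varepsilon^2))$ otherwise. Taking $\tau=j/d$ estimates $p_j$ to error $O(\varepsilon)$ for $d\le j\le k$. For $d\le j\le2d$, the error is $O(\varepsilon\ell^{-1/5})$.

For each $2\le j<d$, choose a multiple $m=tj\in[d,2d)$. Use $X_j-X_m$ in $m$-tests to estimate $p_j^t-p_m$ to error $O(\varepsilon\ell^{-1/10})$. By Lemma 3.1 and Fact 3.2, the total cost is

$$O\Big(\frac{d\,\ell^{1/5}\ln\ell}{\varepsilon^2}\sum_{j<d}\frac1{\varphi(j)}\Big)=O(\ell^{3/2}/\varepsilon^2).$$

As $p_j^t\ge\lambda^m\ge\ell^{-1/10}$, we obtain $p_j^t$, and hence $p_j$, to relative error $O(\varepsilon)$. ∎

*Proof of the upper bound in Theorem 1.2.* Take $s$ as in Lemma 4.2. Bounded $k$ is covered by Section 3.1. For larger $k\le s$, apply Proposition 4.1 with both parameters equal to $k$.

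If $k>s$, first estimate $p_2$ with $O(s^2)$ samples to certify, with probability $0.99$, either $p_2\ge e^{-3/s}$ or $p_2\le e^{-2/s}$. Recall that $\lambda^2\le p_2\le\lambda$. In the first case, apply Lemma 4.2. In the second, apply Proposition 4.1 with $R=\lceil2\ell\rceil$, and output $\hat p_R^{\,j/R}$ for $j>R$.

This output has error $O(\varepsilon)$. Indeed, $|p_j-\lambda^j|\le2^{1-R}\le\varepsilon$ for $j\ge R$, we have $\lambda^R\le1/e$, and $x^\tau$ is 2-Lipschitz on $[0,1/2]$ for every $\tau\ge1$. ∎

### 4.2 Pauli observables

**Lemma 4.3.** *Let $k>R=\lceil5\ell/\ln\ell\rceil$. If two states agree within $2\varepsilon$ on $p_1,\dots,p_k$ and on $o_1,\dots,o_R$, then they agree within $O(\varepsilon)$ on $o_1,\dots,o_k$.*

*Proof.* Write $o_j=\sum_ib_ix_i^j$ with $|b_i|\le1$, and let $R<j\le k$. One of two cases applies.

*Both states have $p_2\ge1-2R^{-1/2}$.* At orders $R$ and above, the eigenvalues other than $\lambda$ contribute at most $(2R^{-1/2})^R\le\varepsilon$. So the triples $(b_1\lambda^R,\lambda^j,\lambda^R)$ agree within $O(\varepsilon)$. The function $uv/w$ has partial derivatives bounded by one on the convex set $\{|u|\le w,\ 0\le v\le w,\ w>0\}$. Hence the values $b_1\lambda^j$ also agree within $O(\varepsilon)$.

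*Both states have $p_2\le1-R^{-1/2}$.* Then $|o_l|\le p_2^{l/2}\le e^{-l/(2\sqrt R)}$ for $l\ge2$, so we may assume $j\le R^2$. Define

$$F(z)=\prod_i(1-x_iz)=\sum_r(-1)^re_rz^r,\qquad \frac1{F(z)}=\sum_rh_rz^r,\qquad Y(z)=\sum_{l\ge1}o_lz^l.$$

We have $0\le e_r\le1/r!$, $0\le h_r\le1$ and $|[z^r]FY|\le1/(r-1)!$. With subscripts restricting degrees, $FY_{>R}=(FY)_{>R}-(FY_{\le R})_{>R}$. Dividing by $F$ gives

$$o_j=-\sum_{R/2<l\le R}\ \sum_{r=R-l+1}^{j-l}(-1)^r\,o_l\,e_r\,h_{j-l-r}+O(\varepsilon).$$

The terms with $l\le R/2$ were dropped because they total at most $\sum_{r>R/2}r/r!\le\varepsilon$.

Now pass from one state to the other. Changing the $o_l$ changes the sum by at most $2\varepsilon\sum_rr/r!=O(\varepsilon)$. Each of $e_r,h_r$ is an average over $\mathfrak S_r$ of signed products of moments, so it changes by at most $2r\varepsilon$. These changes contribute $O(R^5e^{-\sqrt R/4}\varepsilon)=O(\varepsilon)$. ∎

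*Proof of the upper bound in Theorem 1.1.* Estimate $o_j$ one at a time for $j\le\min\{k,R\}$. If $k>R$, also estimate $p_2,\dots,p_k$ by Theorem 1.2, and output the values (1) of any state consistent with all estimates. Lemma 4.3 proves correctness, and the cost is $O((k+K^2\log K)/\varepsilon^2)$. ∎

## 5 Sample Complexity Lower Bounds

Let $D=2^N$. Let $G$ be $\mathfrak S_n$ if $\mathcal O=I$, and the group of signed permutations if $\mathcal O=Z^{\otimes N}$. A *rotation* of $\rho$ is a state $U\rho U^\dagger$ with $U$ a unitary commuting with $\mathcal O$. Rotations preserve all $p_j$ and $o_j$.

### 5.1 Reduction to blocks

A *profile* is a family of numbers $t_{d,e}\in[-1,1]$ with $t_{1,0}=1$. Let $f_t(g)$ be the product of $t_{d,e}$ over the cycles of $g$, where $d$ is the length and $e$ the weight of the cycle. A state *has profile* $t$ if $\operatorname{tr}(\mu(g)\rho^{\otimes n})=f_t(g)$ for all $g\in G$. For $\mathcal O=I$, this means $t_{d,0}=p_d$. We will also use profiles that belong to no state.

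A *block* of size $m$ is a pair $B=(A,\chi)$, where $\chi$ is a character of an abelian group $A$ of the following kind.

- If $\mathcal O=I$, then $A$ permutes $m$ samples regularly, that is, freely and transitively.
- If $\mathcal O=Z^{\otimes N}$, then $A$ consists of signed permutations of $m$ samples. It contains $z=(\mathrm{id},1^m)$ and acts regularly on the $2m$ signed points.

Its *likelihood* is the real number

$$L_B(t)=\sum_{g\in A}\chi(g)f_t(g).$$

The next lemma uses the approximate orthogonality of permutation operators (cf. [Har23]). It also uses generalized Schur–Weyl duality [MS14]: the $\mu(g)$ span the operators that commute with $U^{\otimes n}$ for every unitary $U$ commuting with $\mathcal O$.

**Lemma 5.1.** *Let $N\ge3000n\ln(2n)$, and fix a separable measurement on $n$ samples with finitely many outputs. There is a finite set of records $y$, each carrying an output, a number $\alpha_y>0$, and blocks of total size $n$, such that $Q_t(y)=\alpha_y\prod_{B\in y}L_B(t)$ has the following properties.*

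1. *For every profile $t$, $\sum_yQ_t(y)\le1.01$.*
2. *If $\rho$ has profile $t$, the probability of any set of outputs on a Haar-random rotation of $\rho$ is within $0.01$ of its $Q_t$-mass.*

*Proof.* Refine the measurement to effects $\alpha_xD^n|v_x\rangle\langle v_x|$, with unit product vectors $v_x=\bigotimes_{i\le N}v_{x,i}$ and $\sum_x\alpha_x=1$. Grouping by sites, $\mu(g)=V_g^{\otimes N}$, and $2^{-n}\operatorname{tr}V_g\in[0,1/2]$ for $g\ne1$. Define

$$a_x(g)=\langle v_x|\mu(g)^\dagger|v_x\rangle,\qquad\Gamma_x=\{g:|a_x(g)|\ge e^{-N/200}\}.$$

Call $x$ *bad* if $\Gamma_x$ contains two noncommuting elements.

*Bad outcomes are rare.* For $g\in\Gamma_x$, the inequality $1-u\le-\ln u$ gives phases $\zeta_i$ with $\sum_i\|V_gv_{x,i}-\zeta_iv_{x,i}\|^2\le N/100$. For $g,g'\in\Gamma_x$, the phases cancel in $\sigma=(g'g)^{-1}gg'$. The triangle inequality then gives

$$\sum_i\|V_\sigma v_{x,i}-v_{x,i}\|^2\le8(N/100+N/100)=0.16N.$$

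Fix $\sigma\ne1$ and put $W=(2I-V_\sigma-V_\sigma^\dagger)/4$. By Jensen's inequality, every $x$ satisfying the last display has $\langle v_x|(e^{-W})^{\otimes N}|v_x\rangle\ge e^{-0.04N}$. On the other hand, $0\le W\le I$ and $W$ has normalized trace at least $1/4$. So $e^{-W}$ has normalized trace at most $1-(1-e^{-1})/4\le e^{-0.15}$. By completeness of the measurement and a union bound over $\sigma$, the bad outcomes have $\alpha$-mass at most $|G|e^{-0.11N}$.

*Records.* Start from the abelian group generated by $\Gamma_x$, or from the trivial group if $x$ is bad. Restrict it to each of its orbits on the samples, adjoining that orbit's central element $z$ in the signed case. Each resulting group is abelian and transitive, hence regular. Let $H_x$ be their direct product.

On $H_x$, the function $a_x$ is a convex combination of characters $\chi$, by simultaneous diagonalization. Take as records the pairs $y=(x,\chi)$, with $\alpha_y$ equal to $\alpha_x$ times the coefficient of $\chi$. Then $\sum_\chi Q_t(x,\chi)=\alpha_x\sum_{g\in H_x}a_x(g)f_t(g)$. Consequently,

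$$\sum_x\Big|\sum_\chi Q_t(x,\chi)-\alpha_x\sum_{g\in G}a_x(g)f_t(g)\Big|\le|G|e^{-N/200}+|G|^2e^{-0.11N}.\tag{4}$$

*The two properties.* The hypothesis and $|G|\le(2n)^n$ give $4|G|^2e^{-N/200}\le0.01$. For $g\ne1$, we have $\sum_x\alpha_xa_x(g)=D^{-n}\operatorname{tr}\mu(g)\in[0,2^{-N}]$. Together with (4), this proves property 1.

By duality, the averaged $n$-sample state is $D^{-n}\sum_gc_g\mu(g)^\dagger$. Taking traces against each $\mu(g)$ gives $f_t=(I+E)c$, where all entries of $E$ lie in $[0,2^{-N}]$. Hence $\|c-f_t\|_\infty\le2|G|2^{-N}$. Outcome $x$ has probability $\alpha_x\sum_gc_ga_x(g)$, so (4) proves property 2. ∎

For $\theta\in\{0,1\}^J$, let $\theta\oplus j$ denote $\theta$ with bit $j$ flipped.

**Lemma 5.2** (Direct sum). *Let states $\rho_\theta$ have profiles $t^\theta$, and let $r^{\theta,j}$ be further profiles. Suppose all block likelihoods are positive on these profiles, and that for every $\theta$ and every block $B$ of size $m$,*

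$$\sum_{j\in J}\ln\frac{L_B(t^\theta)^2}{L_B(t^{\theta\oplus j})L_B(r^{\theta,j})}\le\beta m.\tag{5}$$

*If $N\ge3000n\ln(2n)$ and a separable measurement recovers $\theta$ with probability $2/3$ from $n$ samples of every rotation of every $\rho_\theta$, then $n\ge|J|\ln(|J|/3)/\beta$.*

*Proof.* Let $Q'_\theta$ and $Q''_\theta$ be the averages over $j$ of $Q_{t^{\theta\oplus j}}$ and $Q_{r^{\theta,j}}$. Sum (5) over the blocks of a record and apply the AM–GM inequality. This gives

$$Q'_\theta(y)Q''_\theta(y)\ge e^{-\beta n/|J|}Q_{t^\theta}(y)^2.$$

Let $E_\theta$ be the set of records with output $\theta$. Take square roots and sum over $E_\theta$. Cauchy–Schwarz and Lemma 5.1 yield

$$1.01\,Q'_\theta(E_\theta)\ge0.65^2e^{-\beta n/|J|}.$$

For each fixed $\theta'$, the sets $E_{\theta'\oplus j}$ are disjoint. So the average of $Q'_\theta(E_\theta)$ over $\theta$ is at most $1.01/|J|$. Thus $e^{\beta n/|J|}\ge|J|/3$. ∎

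### 5.2 Estimation of $\operatorname{tr}(Z^{\otimes N}\rho^j)$

**Lemma 5.3.** *In a signed block $(A,\chi)$, all cycles of a given element have the same length and the same weight parity. Moreover, at most $r(2r+1)$ elements consist of exactly $r$ cycles, each of weight one.*

*Proof.* The quotient $A/\langle z\rangle$ acts regularly on the samples, so the cycles of $g$ have a common length $d$. Then $g^d\in\{1,z\}$, and this determines the weight parity of every cycle.

Let $T$ be the set of signed points with sign $0$. Each $g'\in A$ has weight $|g'T\setminus T|$. Suppose $g$ has $r$ cycles, each of weight one. Its orbits on the signed points are $r$ circles of length $2d$, and each meets $T$ in an arc of length $d$.

Any $g'\in A$ commutes with $g$, so it maps the first arc onto an arc of one of these circles. By regularity, this image determines $g'$. If $g'$ has weight $r$, the image is displaced by at most $r$ steps from the arc of $T$ in that circle. This leaves at most $r(2r+1)$ choices. ∎

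**Theorem 5.4.** *Let $k$ be large, $\varepsilon\le k^{-30k}$, $n_0=k^2\ln k/\varepsilon^2$ and $N\ge Cn_0\ln n_0$. For $\mathcal O=Z^{\otimes N}$, every separable measurement estimating (1) to error $\varepsilon$ needs $\Omega(n_0)$ samples. This holds even if the spectrum of $\rho$ is known and $p_k\ge1/3$.*

*Proof.* We may assume $n\le n_0$, so the condition on $N$ in Lemma 5.2 holds.

*Hard states.* Let $J$ be the set of integers in $(k/2,k]$. Put $\gamma=3\varepsilon$, $h=k^{-10}$ and $\lambda=e^{-1/k}$. For $\theta\in\{0,1\}^J$, set $b_0=0$ and

$$b_i=\gamma\sum_{j\in J}\theta_j\frac{(-1)^{j-i}}{j!\,h^j}\binom ji\qquad(1\le i\le k).$$

Then $|b_i|\le3\varepsilon k^{10k+1}$, so $b_i^2\le\varepsilon$.

Choose $k+1$ orthogonal planes, each spanned by a $+1$ and a $-1$ eigenvector of $\mathcal O$. In plane $i$, choose a unit vector $v_i$ with $\langle v_i|\mathcal O|v_i\rangle=b_i$. Let $\rho_\theta$ have eigenvalue $\lambda$ on $v_0$ and eigenvalue $ih$ on $v_i$ for $i\ge1$. Spread the remaining mass uniformly over the complement of the planes, with eigenvalue $x_*$.

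The spectrum does not depend on $\theta$, and $p_k\ge1/e$. The profile is

$$t^\theta_{d,e}=\lambda^d\mathbf 1[e=0]+\sum_{i=1}^k(ih)^db_i^e+(D-2k-2)x_*^d\,\mathbf 1[e\text{ even}].$$

In particular,

$$o_d=t^\theta_{d,1}=\gamma\sum_{j\in J}\theta_jh^{d-j}S(d,j),$$

where $S(d,j)$ is a Stirling number of the second kind. It vanishes for $d<j$, equals $1$ for $d=j$, and is at most $k^{2(d-j)}$ for $d>j$. Hence $|o_j-\gamma\theta_j|\le2\gamma k^{-8}$, and estimates with error $\varepsilon$ determine $\theta$.

*Bounds along a segment.* Fix $\theta$ and $j$. Put $\delta=t^{\theta\oplus j}-t^\theta$ and $t(s)=t^\theta+s\delta$ for $|s|\le1$. We take $r^{\theta,j}=t(-1)$.

Let $\nu=\sqrt\lambda$. We have $\sum_i(ih)^d\le k^{-8d}$. For $d\ge2$, the $x_*$ term obeys the same bound, and $p_d\le\lambda^{d-1}$. These facts give

$$\begin{aligned}
&t_{d,0}(s)\le\nu^d,\quad|t_{d,0}(s)-\lambda^d|\le k^{-7}\nu^d&&(d\ge2),\\
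&|t_{d,e}(s)|\le k^{-7}\nu^d&&(e\ge1),\\
&|\delta_{j,1}|=\gamma\le2\gamma\nu^j,\quad|\delta_{d,e}|\le\gamma k^{-7}\nu^d&&((d,e)\ne(j,1)).
\end{aligned}$$

*Blocks.* Fix a block of size $m$ and write $L(s)=L_B(t(s))$. No nonidentity element of $A$ has a cycle of type $(1,0)$. Also, $m^a\nu^m=O(k^a)$ for fixed $a$. The elements of weight zero form a subgroup $A_0$, and $\sum_{g\in A_0}\chi(g)\ge0$. Therefore

$$L(s)=1-\lambda^m+\lambda^m\sum_{g\in A_0}\chi(g)+O(k^{-5})\ \ge\ c\min\{1,m/k\}.$$

Differentiate $f_{t(s)}(g)$ once or twice by the product rule. If a differentiated cycle is not of type $(j,1)$, it supplies a factor $k^{-7}$. If it is of type $(j,1)$, every cycle has odd weight by Lemma 5.3, so any undifferentiated cycle supplies that factor. The only exceptions are elements consisting of one cycle of type $(j,1)$ for the first derivative, or two for the second. Lemma 5.3 bounds their numbers by $3$ and $10$. Thus

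$$|L'|\le3\gamma\mathbf 1[m=j]+O(\gamma k^{-7}m^2\nu^m),\qquad|L''|\le20\gamma^2\mathbf 1[m=2j]+O(\gamma^2k^{-7}m^3\nu^m).$$

It follows that $|(\ln L)''|\le C\gamma^2(\mathbf 1[m\in\{j,2j\}]+k^{-3})$ on $[-1,1]$. The same bound holds for the $j$-th term of (5), which is a second difference of $-\ln L$. The sum over $j\in J$ is $O(\gamma^2m/k)$. Lemma 5.2, with $\beta=O(\varepsilon^2/k)$ and $|J|\ge k/2$, completes the proof. ∎

### 5.3 Estimation of $\operatorname{tr}(\rho^j)$

Let $k$ be large, and now let $J$ be the set of primes in $(k/2,k]$. By the prime number theorem, $ck/\ln k\le|J|\le k/4$. Keep $\lambda=e^{-1/k}$. On the polydisc $\mathcal D=\{u\in\mathbb C^J:\|u\|_\infty\le1/k\}$, define the target moments

$$q_d(u)=\lambda^d\exp\Big(d\sum_{j\in J,\ j\mid d}\frac{u_j}{j}\Big).$$

They satisfy $|q_d|\le e^{-d/(2k)}$. We first show that actual spectra can follow them closely.

**Lemma 5.5.** *If $D\ge k^{20}$, there are holomorphic functions $p_d$ on $\mathcal D$, for $d\ge2$, which are real for real $u$ and have the following properties.*

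1. *$|p_d-q_d|\le k^{-15}e^{-d/(16k)}$ on $\mathcal D$.*
2. *$p_d-q_d$ is constant for $d\le k$.*
3. *For real $u$ with $\|u\|_\infty\le e^{-Ck\ln^2k}$, some $D$-dimensional state has moments $p_d(u)$.*

*Proof.* Put $M=\lceil200k\ln k\rceil$ and $h=k^{-30}$. Define

$$F_0(z)=\prod_{i=1}^M(1-ihz),\qquad W_u(z)=F_0(z)\exp\Big(-\sum_{d\ge1}\frac{q_d(u)-\lambda^d}{d}z^d\Big).$$

We have $|q_d-\lambda^d|\le de^{-d/(2k)}\sum_{j\mid d}|u_j|/j$. On the disc $|z|\le e^{1/(4k)}$, the exponent is therefore at most

$$\sum_{j\in J}\frac{|u_j|}{j}\sum_{a\ge1}e^{-a/8}\le4\|u\|_\infty$$

in modulus. On this disc, $1/2\le|W_u|\le2$ and $|W_u-F_0|\le10\|u\|_\infty$.

Let $F_u(z)=\prod_{i=1}^M(1-x_i(u)z)$ be the Taylor polynomial of $W_u$ through degree $M$. By Cauchy's estimates, $|F_u-W_u|\le16k^{-24}$ on $|z|\le e^{1/(8k)}$. There, $\psi_u=\log(F_u/W_u)$ is analytic, is bounded by $64k^{-24}$, and has no terms of degree at most $M$. Comparing logarithms gives

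$$\lambda^d+\sum_ix_i(u)^d=q_d(u)+\sum_i(ih)^d-d\,[z^d]\psi_u.\tag{6}$$

For $d=1$, this says $\sum_ix_i(u)=\sum_iih\le k^{-27}$.

Append $D-M-1$ equal positive numbers to $\lambda,x_1(u),\dots,x_M(u)$ so that the total is one. These numbers do not depend on $u$. Let $p_d(u)$ be the $d$-th power sum of this list. It is a polynomial in the coefficients of $F_u$, so it is holomorphic, and it is real for real $u$. Equation (6) proves property 2. It also gives

$$|p_d-q_d|\le k^{-27d}+2k^{-20-d}+64dk^{-24}e^{-d/(8k)},$$

which implies property 1.

Finally, let $u$ be real. On $[0,1]$, the polynomials $x^MF_u(1/x)$ and $\prod_i(x-ih)$ differ by at most $10(M+1)\|u\|_\infty$. At the points $(i+\frac12)h$, for $0\le i\le M$, the second polynomial alternates in sign and has modulus at least $(h/2)^M=e^{-O(k\ln^2k)}$. Under the hypothesis of property 3, the first has the same signs. So all $x_i(u)$ are real and positive. ∎

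**Theorem 5.6.** *Let $k$ be large, $\varepsilon\le e^{-Ck\ln^2k}$, $n_0=k^2/\varepsilon^2$ and $N\ge Cn_0\ln n_0$. Every separable measurement estimating $p_2,\dots,p_k$ to error $\varepsilon$ needs $\Omega(n_0)$ samples.*

*Proof.* Assume $n\le n_0$. Put $\gamma=10\varepsilon$, and let $\rho_\theta$ have moments $p_d(\gamma\theta)$. For $j\in J$, the moment $p_j$ equals $\lambda^je^{\gamma\theta_j}$ plus a constant. Since $\gamma/e>2\varepsilon$, the estimates determine $\theta$.

Lemma 5.5 implies $|p_d|\le e^{-d/(16k)}$ on $\mathcal D$, so every real $u\in\mathcal D$ gives a profile. Let $r^{\theta,j}$ be the profile at $u=2\gamma\theta-\gamma(\theta\oplus j)$.

Fix a block $(A,\chi)$ of size $m$. An element of order $d$ has $m/d$ cycles of length $d$, so

$$L(u)=1+\sum_{g\ne1}\chi(g)\,p_{\operatorname{ord}g}(u)^{m/\operatorname{ord}g}.$$

For $m\le k^2/4$, define $L^*$ by replacing each $p_d$ with $q_d$. Then $|L-L^*|\le m^2k^{-15}e^{-m/(16k)}$. For $m>k^2/4$, put $L^*=1$, so that $|L-L^*|\le me^{-m/(16k)}$. In both cases,

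$$|L-L^*|\le k^{-12},\qquad|L^*|\le k\qquad\text{on }\mathcal D.\tag{7}$$

Now let $u$ be real with $\|u\|_\infty\le1/(2k)$, and let $m\le k^2/4$. If no prime in $J$ divides $m$, then $L^*$ is constant and at least $1-\lambda^m\ge1/(2k)$.

Otherwise, $m=ja$ for a unique $j\in J$, and $a<k/2$. The elements of order prime to $j$ form a subgroup $A'$ of size $a$. Hence

$$L^*=1+\lambda^m\sum_{g\in A'\setminus\{1\}}\chi(g)+\lambda^me^{au_j}\sum_{g\notin A'}\chi(g).$$

There are three cases.

- If $\chi$ is trivial, then $L^*=1+(a-1)\lambda^m+(m-a)\lambda^me^{au_j}$. This is at least $1$ and is log-convex.
- If $\chi$ is nontrivial on $A'$, then $L^*=1-\lambda^m\ge1/3$ is constant.
- In the remaining case, $L^*=1-\lambda^m+a\lambda^m(1-e^{au_j})$. Since $\lambda^m\le e^{-a/2}$, we have $L^*\ge1/3$, and its first two derivatives are $O(1)$.

Thus every block has $L^*\ge1/(2k)$. Moreover, $-\partial_j^2\ln L^*\le0$ for all $j$, except possibly for one $j$ determined by $m$ when $m>k/2$. For that $j$, it is at most $C$.

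By (7) and Cauchy's estimates, in which each derivative costs a factor $O(k)$, we have $L>0$ and $|\partial_j^2\ln L-\partial_j^2\ln L^*|=O(k^{-5})$. The left side of (5) is therefore at most

$$C\gamma^2(\mathbf 1[m>k/2]+k^{-4})=O(\varepsilon^2m/k).$$

Lemma 5.2 gives $n=\Omega(k|J|\ln|J|/\varepsilon^2)=\Omega(k^2/\varepsilon^2)$. ∎

### 5.4 Proof of the lower bounds in Theorems 1.1 and 1.2

By [CWYZ25, Theorem 1.2], estimating $\operatorname{tr}(\mathcal O\rho^k)$ for large $k$ requires $\Omega(k\|\mathcal O\|^2/\varepsilon^2)$ samples with any measurement. For bounded $k\ge2$, the bound $\Omega(1/\varepsilon^2)$ follows by estimating the bias of a diagonal qubit state near $\operatorname{diag}(3/4,1/4)$.

For the other terms, apply Theorem 5.4 with $k'=\min\{k,\lfloor c\ell/\ln\ell\rfloor\}$, or Theorem 5.6 with $k'=\min\{k,\lfloor c\ell/\ln^2\ell\rfloor\}$. For small $c$, their conditions on $\varepsilon$ hold. If $k'$ is below the constant that those theorems require, the bound $\Omega(k/\varepsilon^2)$ already suffices. ∎

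## 6 Applications

### 6.1 Entanglement spectroscopy

Unrestricted measurements estimate the largest $t$ eigenvalues to $\ell_1$ error $\varepsilon$ with $O(t^2/\varepsilon^2)$ samples [OW16]. Taking $t=\lceil1/\varepsilon\rceil$ estimates every eigenvalue to error $\varepsilon$ with $O(\varepsilon^{-4})$ samples. No polynomial bound independent of $N$ holds locally.

**Corollary 6.1.** *Given samples of $\rho$ alone, the local sample complexity of estimating its sorted spectrum to $\ell_\infty$ error $\varepsilon$ is $\exp(\Omega(\varepsilon^{-1/2}\log(1/\varepsilon)))$.*

*Proof.* Let $r$ be the largest multiple of $4$ below $\varepsilon^{-1/2}$. We use the two cosine spectra, which also appear in [Liu26]:

$$x_i=\frac1r\Big(1+\cos\frac{2\pi i+\phi}{r}\Big),\qquad 0\le i<r,\quad\phi\in\{0,\pi\}.$$

The first contains $1/r$. Every entry of the second differs from $1/r$ by at least $\sin(\pi/r)/r>2\varepsilon$. So an estimator distinguishes them.

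Their moments of order below $r$ agree, so blocks of size below $r$ have equal likelihoods. Also, $p_d\le(2/r)^{d/2}$ for $d\ge2$. Hence a block of size $m$ has $|L-1|\le m(2/r)^{m/2}\le1/2$. The two masses of any record thus differ by a factor of at most $\exp(4n(2/r)^{r/2})$. For large $N$, Lemma 5.1 forces $n=\Omega((r/2)^{r/2})$. ∎

### 6.2 Quantum virtual cooling

Virtual cooling to the temperatures $T,T/2,\dots,T/k$ asks for the ratios $o_j/p_j$ for $j\le k$. When $p_k\ge1/3$, the estimators of [CWYZ25] obtain them with $O(k\log k/\varepsilon^2)$ samples.

**Corollary 6.2.** *Let $\mathcal O=Z^{\otimes N}$, let $k$ be large, and let $\varepsilon\le k^{-30k}$. For arbitrary states with $p_k\ge1/3$, the local sample complexity of estimating all these ratios to error $\varepsilon$ is $\Theta(k^2\log k/\varepsilon^2)$.*

*Proof.* For the upper bound, estimate each numerator and denominator separately. In Theorem 5.4 the denominators are known and at most one, so estimates of the ratios yield estimates of the $o_j$ with no larger error. ∎

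## 7 Discussion

For large systems at high precision, the nearly linear sample complexity of [CWYZ25] cannot be reached by local operations and classical communication. Three questions remain open.

1. **Fewer sites.** Our lower bounds need $N=\Omega(n\log n)$. Do they persist when $N$ is polynomial in $k$ and $\log(1/\varepsilon)$?
2. **Limited entanglement.** How does the sample complexity decrease as the sites are given more shared entanglement?
3. **Structured states.** Our hard states have random eigenvectors. Do similar bounds hold for thermal states of local Hamiltonians?
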